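# Convergence and resonance of discrete approximations for second-order polyhedral differential inclusions with delay

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper examines whether the finite-difference problem used to derive optimality conditions for second-order polyhedral delay differential inclusions approximates the continuous problem. The coefficients are constant, no Slater or inward pointing condition is assumed, and the inclusion is never relaxed. Let $n$ be the dimension, $h$ the delay, $T$ the horizon and $\delta$ the step. For each value of $\lfloor T/h\rfloor$ there is a locally finite set of "resonant" delays. For any other delay, every Lipschitz trajectory with bounded acceleration that extends beyond both ends of $[0,T]$ is within $O(\delta)$ of an exact discrete trajectory, whose initial function may also differ by $O(\delta)$. Without delay there are no exceptions. At a resonant delay the optimal values can converge to a wrong limit. For algebraic coefficients and delay, differences of odd order $p\ge 2n\lfloor T/h\rfloor$ restore the approximation of trajectories, and this bound is exact for $h<T<2h$. For mappings with bounded graph and locally Lipschitz costs, the optimal values converge with first order for every delay and all but finitely many horizons, provided that the initial function is Lipschitz and the data are interior to the set of feasible data.

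**Key words:** Polyhedral, delay differential inclusion, discrete approximation, state constraints, resonance, epi-convergence

## 1. Introduction

Discrete approximation is a basic tool in the optimal control of differential inclusions, both for computing solutions and for deriving optimality conditions (see [11, 14] and their references). In the paper [5], Demir Sağlam and Mahmudov apply it to a Bolza problem for the inclusion

$$x''(t)\in F\big(x(t),x'(t),x(t-h)\big)$$

with a polyhedral mapping $F$. The paper [12] treats more general mappings by the same method. Derivatives are replaced by forward differences, every constraint is kept as it stands, and the step is formally sent to zero in the discrete optimality conditions. The limit conditions are then shown to be sufficient by a direct argument, so convergence of the discrete problems is not needed in [5] and is not examined. We ask whether it holds.

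The available theory does not answer this question. In the paper [6] first-order convergence of the Euler scheme is proved for Lipschitz inclusions with nonempty compact convex values. The paper [1] adds state constraints under an inward pointing condition. The works [3, 7] give error estimates for control problems with first-order state constraints, and the paper [13] deals with differential-algebraic equations. These three works assume regularity of the active constraints and a second-order condition.

The method of the paper [14] uses Lipschitz continuity of the mapping and perturbs the endpoint constraints. It is developed for delay systems in [16]. The recent study [15] constructs convergent approximations for sweeping processes with delay.

A polyhedral mapping need not satisfy any of these assumptions. It may contain state constraints of any order, and its inequalities may imply equalities that hold only on part of the interval. A discretization error in such an equality can destroy feasibility. For example, every parabola with $x''=-1$ satisfies

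$$x(t-1)\ge x(t)-x'(t)-\tfrac12 .$$

After discretization this constraint reads $0\ge\delta/2$ at $t=1$, whatever the initial function is.

We prove that a loss of this kind requires a delay, and a special value of it. To our knowledge, the following results are the first for general polyhedral inclusions without such assumptions, even in the absence of delay. All coefficients are constant.

1. Outside a locally finite set of delays, depending on $F$ and $\lfloor T/h\rfloor$, every Lipschitz trajectory with bounded acceleration that extends beyond both ends of $[0,T]$ is within $O(\delta)$ of an exact discrete trajectory. The initial function is allowed to move by $O(\delta)$.
2. For algebraic coefficients and delay, the same holds with no exceptional delays for differences of odd order $p\ge2n\lfloor T/h\rfloor$. For $h<T<2h$, every smaller odd order fails for some rational inclusion. Thus the order of the scheme decides whether there is convergence at all.
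3. If the graph of $F$ is bounded and the costs are locally Lipschitz, the discrete value functions epi-converge for nonresonant delays and all but countably many horizons.
4. Under the same assumptions on $F$ and the costs, for every delay and all but finitely many horizons, the unperturbed scheme converges for an open dense set of data, the initial functions carrying the uniform norm. At the feasible data of this set the error is $O(\delta)$ if the initial function is Lipschitz.

Our tools are classical. Separating hidden equalities from the other constraints is the idea of facial reduction [4]. The role of zeros of polynomial matrices on an exponential curve is familiar from the algebraic theory of delay equations [9].

In Section 2 the problems are stated and the needed facts are collected.

In Section 3 three lemmas on first-order systems are proved. They provide exact discrete barriers for inequalities and a rank criterion for equalities.

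In Section 4 these lemmas are applied to the approximation of trajectories.

In Section 5 the optimal values are considered, and examples show what happens at resonance.

## 2. Needed facts and problem statements

Let

$$F(x,v_1,v_2)=\{v_3:\ A_0x+A_1v_1+A_2v_2-Bv_3\le d\},$$

where the matrices are $m\times n$. A state constraint $x(t)\in P$ with a fixed polyhedron $P$ is regarded as a group of rows of this system. The slack of an arc is

$$w[x](t)=d+Bx''(t)-A_1x'(t)-A_0x(t)-A_2x(t-h).$$

A *trajectory on* $[a,b]$ is a continuous function $x:[a-h,b]\to\mathbb R^n$ such that $x'$ is absolutely continuous on $[a,b]$ and $w[x]\ge0$ a.e. there. It is *regular* if $x$ is Lipschitz on $[a-h,b]$ and $x''$ is bounded on $[a,b]$.

We write $D=d/dt$ and

$$Sy(t)=y(t+\delta),\qquad \Delta=\frac{S-1}{\delta},\qquad \mathcal Iy(t)=\frac1\delta\int_t^{t+\delta}y,$$

so that $\Delta=\mathcal ID$. For odd $p$, the forward difference of order $p$ is

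$$\Delta_p=\gamma(S)\Delta,\qquad \gamma(u)=\sum_{j=0}^{p-1}\frac{(1-u)^j}{j+1}.$$

Thus $\Delta_1=\Delta$. Since $1+u+\dots+u^{p-1}\ge\frac12$ on $\mathbb R$, integration gives $\gamma\ge\frac12$ on $\mathbb R$. Moreover $\gamma(1)=1$ and

$$\psi(s):=(e^s-1)\gamma(e^s)=s+\frac{s^{p+1}}{p+1}+O(s^{p+2}).$$

For a square matrix $L$ and small $\delta$, put $L^\delta=\delta^{-1}\psi^{-1}(\delta L)$, where $\psi^{-1}$ is the local inverse at zero. Then $L^\delta=L+O(\delta)$ and $\Delta_pe^{tL^\delta}=Le^{tL^\delta}$.

Let $\delta=h/N$ with an integer $N$, and let $w_\delta[x]$ be the slack with $D$ replaced by $\Delta_p$. A *discrete trajectory of order $p$ on* $[0,T]$ is a function on $\delta\mathbb Z\cap[-h,T+2p\delta]$ with $w_\delta[x]\ge0$ at all grid points of $[0,T]$.

We consider the problem of [5], with a parameter $y\in\mathbb R^n$ that shifts the target:

$$\begin{aligned}&\text{minimize }\int_0^Tf(x(t),t)\,dt+\varphi_0(x(T)),\\ (PC_d)\qquad &x''(t)\in F(x(t),x'(t),x(t-h)),\quad x(t)\in P,\quad t\in[0,T],\\ &x=\alpha\text{ on }[-h,0],\quad x(T)+y\in\Omega.\end{aligned}$$

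The initial velocity is free. With $T_\delta=\delta\lfloor T/\delta\rfloor$, its discrete approximation is

$$\begin{aligned}&\text{minimize }\sum_{t=0,\delta,\dots,T_\delta-2\delta}\delta f(x(t),t)+\varphi_0(x(T_\delta-\delta)),\\ (PA_\delta)\qquad &\Delta^2x(t)\in F(x(t),\Delta x(t),x(t-h)),\quad t=0,\dots,T_\delta-2\delta,\\ &x(t)\in P,\quad t=\delta,\dots,T_\delta,\\ &x(t)=\alpha(t),\quad t=-h,\dots,0,\qquad x(T_\delta)+y\in\Omega.\end{aligned}$$

The optimal values are denoted by $V(\alpha,y)$ and $V_\delta(\alpha,y)$, where $(\alpha,y)\in C([-h,0];\mathbb R^n)\times\mathbb R^n$. An infeasible problem has value $+\infty$. The letters $c,C$ denote positive constants independent of $\delta$.

We use the following three facts.

**(F1)** Let $X,Y$ be matrices over an ordered field. If $X\pi>0$, $Y\pi=0$ has no solution, then $\lambda X+\lambda'Y=0$ for some $\lambda\ge0$, $\lambda\ne0$, and some $\lambda'$. If $X\pi\ge0$ implies $X\pi=0$, then $\lambda X=0$ for some $\lambda>0$ (see [17, Chapter 1]). We apply this to $\mathbb R(s)$, ordered by the sign near $+\infty$ or near $-\infty$. After clearing denominators, $\pi,\lambda,\lambda'$ are polynomial.

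**(F2)** If a real polynomial is positive on $[0,\infty)$, its product with $\omega(u)=((1+u)/2)^k$ has nonnegative coefficients for all large $k$ (Pólya's theorem [10, Theorem 56]). For $p=1$ we shall always take $\omega=1$.

**(F3)** Let $W(s)=G_0+sG_1$ be a real matrix pencil. Its Kronecker form [8, Chapter XII] splits the unknowns of $W(D)z=0$ into chains $\ell_i,D\ell_i,\dots,D^{k_i-1}\ell_i$ with free $\ell_i$, a block $D\theta=L\theta$, and unknowns that must vanish. Hence there are constant matrices $L,Q,\Theta,\Lambda$ and a polynomial matrix $M(s)$, whose $i$-th column has degree $k_i-1$, such that

$$W(s)M(s)=0,\qquad G_0Q+G_1QL=0,$$

and every Lipschitz solution satisfies

$$z=M(D)\Lambda z+Q\Theta z,\qquad D\Theta z=L\Theta z,\qquad (\Lambda z)_i\in W^{k_i,\infty}.\tag{2.1}$$

The size of $L$ is at most $\operatorname{rank}G_1$. If $W$ has algebraic entries, all these matrices can be taken algebraic.

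We note one consequence. If $G_0\tilde Q+G_1\tilde Q\tilde L=0$, then (2.1) applies to $\tilde Qe^{t\tilde L}$. It follows that

$$\Theta\tilde Q\tilde L=L\Theta\tilde Q,\qquad \tilde Q\theta=M(\partial)\Lambda\tilde Q\theta+Q\Theta\tilde Q\theta\quad\text{whenever }\partial\theta=\tilde L\theta,\tag{2.2}$$

both for $\partial=D$ and for $\partial=\Delta_p$.

## 3. Auxiliary results for first-order polyhedral systems

**Lemma 3.1** *Let $\Pi$ be a real polynomial that is positive near $+\infty$, and let $y(t)=t_+^\kappa$. Fix a bounded interval. If the integer $\kappa$ and the degree of $\omega$ are large enough, then on this interval*

$$\Pi(\Delta_p)\,\omega(S)y\ge c\,\omega(S)y$$

*for all small $\delta$, and $\Pi(D)y\ge cy$. The same holds for $y(t)=(-t)_+^\kappa$ if $\Pi$ is positive near $-\infty$.*

**Proof** Take the upper signs in the first case and the lower signs in the second. Put $y_j=(\pm\Delta)^jy=\mathcal I^j(\pm D)^jy$ for $j\le\deg\Pi+1$. Given $A>0$, for large $\kappa$ we have $\pm y_j'\ge Ay_j\ge0$ on a slightly larger interval. Hence $y_{j+1}\ge\frac A2y_j$ for small $\delta$.

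By (F2) we may suppose that $\omega\gamma^j$ and $\omega\gamma^j(\gamma-\frac14)$ have nonnegative coefficients for these $j$. The functions $\phi_j=(\pm\Delta_p)^j\omega(S)y=(\omega\gamma^j)(S)y_j$ then satisfy

$$\phi_{j+1}\ge\tfrac14(\omega\gamma^j)(S)y_{j+1}\ge\tfrac A8\phi_j\ge0 .$$

For large $A$, the leading term of $\Pi$ dominates the others, which gives the first inequality. The second follows as $\delta\to0$. □

The next lemma produces discrete slack where a continuous trajectory has none.

**Lemma 3.2** *Let $W_i(s)$ be the rows of a pencil, let $g$ be smooth on $[t_0,t_1]$, and let $w_i=W_i(D)g\ge0$. Suppose that the zero set $Z_i$ of $w_i$ has finitely many components and that all derivatives of $w_i$ vanish on $Z_i$. Let $\eta>0$.*

*Then for small $\delta$ there are uniformly bounded functions $e_\delta$, supported in a fixed compact subset of $(t_0,t_1)$, such that $W_i(\Delta_p)e_\delta$ converges uniformly to a continuous function $u_i$ and:*

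*(i) $W_i(\Delta_p)e_\delta\equiv0$ if $w_i\equiv0$;*

*(ii) $W_i(\Delta_p)e_\delta\ge0$ on $Z_i$;*

*(iii) $u_i>0$ on $Z_i\cap[t_0+\eta,t_1-\eta]$ if $w_i\not\equiv0$.*

**Proof** Let $\tau_1<\dots<\tau_R$ be the right endpoints, other than $t_1$, of the components of all the sets $Z_i$. Let $I_k^+$ consist of the indices for which a component ends at $\tau_k$. Let $I_k^0$ consist of those for which $w_i$ vanishes on a right neighborhood of $\tau_k$.

We claim that there is a polynomial vector $\pi_k$ such that $W_i\pi_k=0$ for $i\in I_k^0$ and $W_i\pi_k$ is positive near $+\infty$ for $i\in I_k^+$. Otherwise (F1) gives

$$\sum_{i\in I_k^+}\lambda_i(D)w_i=0$$

just to the right of $\tau_k$, where the $\lambda_i$ are not all zero and the nonzero ones have positive leading coefficients. Integrate this identity from $\tau_k$ more times than any of the degrees. Since all derivatives of these $w_i$ vanish at $\tau_k$, we obtain

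$$\sum_{i\in I_k^+}\int_{\tau_k}^t\rho_i(t-u)w_i(u)\,du=0 .$$

Here the polynomial $\rho_i$ is zero if $\lambda_i=0$ and is positive for small positive arguments otherwise. This is impossible, because $w_i>0$ just after $\tau_k$.

Choose $t_0<\sigma_1<\dots<\sigma_R<t_0+\eta$. Let $\chi_k$ be a smooth function that equals $1$ on a neighborhood of $(-\infty,\tau_k]$ and becomes zero before the next endpoint of any component and before $t_1$. With $\kappa$ and $\omega$ as in Lemma 3.1, put

$$e_{k,\delta}=\pi_k(\Delta_p)\,\omega(S)\big[\chi_k(t)(t-\sigma_k)_+^\kappa\big].$$

We take $\kappa$ so large that all the differences involved converge uniformly.

Let $Y$ be a component of $Z_i$ with right endpoint $\tau$. The function $W_i(\Delta_p)e_{k,\delta}$ behaves on $Y$ as follows.

- If $\tau_k<\tau$, it vanishes. Indeed, either $\tau_k\in Y$, and then $i\in I_k^0$, or $Y$ lies to the right of the support of $\chi_k$.
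- If $\tau_k=\tau$, it is at least $c(t-\sigma_k)_+^\kappa$ by Lemma 3.1.
- If $\tau_k>\tau$, it is bounded and vanishes for $t\le\sigma_k-C\delta$.

Since the $\sigma_k$ are strictly increasing, the term of the second kind is bounded away from zero wherever a term of the third kind is nonzero. Thus, for a small fixed $\varepsilon>0$, the sum $\sum_k\varepsilon^ke_{k,\delta}$ satisfies (i) and (ii). It also satisfies the inequality in (iii) on every component that does not contain $t_1$.

Repeat the construction for left endpoints, using the order at $-\infty$ and the functions $(\sigma_k-t)_+^\kappa$ with decreasing $\sigma_k\in(t_1-\eta,t_1)$. This covers the components that do not contain $t_0$. A component contains both ends only if $w_i\equiv0$, so the sum of the two constructions is as required. □

The resonant delays arise from the last lemma.

**Lemma 3.3** *Let $U_0,U_1,L,L'$ be real matrices with $U_jL=L'U_j$, $j=0,1$. There are a finite set $H\subset(0,\infty)$ and a finite set $R$ of complex pairs $(\nu,\zeta)$, $\nu\ne0$, with the following property. Suppose that $e^{h\nu}\ne\zeta$ for all $(\nu,\zeta)\in R$, and that either $h\notin H$ or $\operatorname{rank}U_1\le p+1$. Then for small $\delta$*

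$$\operatorname{rank}\big(U_0-U_1e^{hL^\delta}\big)=\operatorname{rank}\big(U_0-U_1e^{hL}\big).$$

*If the matrices are algebraic, so are all $\nu$ and $\zeta$.*

**Proof** Let $\mathcal E$ be holomorphic near the spectra of $L$ and $L'$. The range of $U_0-U_1\mathcal E(L)=U_0-\mathcal E(L')U_1$ is invariant under $L'$. Its codimension is therefore $\sum_\nu n_\nu(\mathcal E)$, where $n_\nu(\mathcal E)$ is the codimension of its part in the generalized eigenspace $Y_\nu$ of $L'$.

Over the ring of holomorphic germs at $\nu$, the cokernel of $sI-L'$ is $Y_\nu$, with $s$ acting as $L'$. Hence $n_\nu(\mathcal E)$ is the dimension of the cokernel of $[\,sI-L',\ U_0-\mathcal E(s)U_1\,]$. By the Smith form,

$$n_\nu(\mathcal E)=\min_j\operatorname{ord}_{s=\nu}\mu_j(s,\mathcal E(s)),$$

where $\mu_j(s,u)$ are the maximal minors of $[\,sI-L',\ U_0-uU_1\,]$. They are not all zero. We compare

$$\mathcal E_0(s)=e^{hs}\quad\text{and}\quad\mathcal E_\delta(s)=\exp\big(h\delta^{-1}\psi^{-1}(\delta s)\big).$$

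Let $\nu\ne0$. Write $\mu_j=(s-\nu)^k\tilde\mu_j$ with the largest common $k$, and choose $j$ with $\tilde\mu_j(\nu,\cdot)\not\equiv0$. Put the pairs $(\nu,\zeta)$ with $\tilde\mu_j(\nu,\zeta)=0$ into $R$. If $e^{h\nu}$ is none of these roots, then $n_\nu(\mathcal E_0)=k$. Also $n_\nu(\mathcal E_\delta)=k$ for small $\delta$, since $\mathcal E_\delta(\nu)\to e^{h\nu}$.

Let $\nu=0$. Among the nonzero homogeneous parts of all the polynomials $\mu_j(s,1+u)$, choose one, $\mu(s,u)$, of least degree $k$. Let $H$ be the set of positive roots of $\mu(1,\cdot)$. Both $\mathcal E_0$ and $\mathcal E_\delta$ equal $1+hs+O(s^2)$, so both orders equal $k$ if $h\notin H$.

Finally, suppose that $\operatorname{rank}U_1\le p+1$. The range of $U_1$ is invariant under $L'$, so $(L')^{p+1}$ annihilates its part in $Y_0$. Since $\mathcal E_\delta-\mathcal E_0=O(s^{p+1})$, the two matrices have the same component in $Y_0$. Thus $n_0(\mathcal E_\delta)=n_0(\mathcal E_0)$ again. □

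## 4. Approximation of trajectories of second-order polyhedral delay inclusions

**Theorem 4.1** *For every polyhedral mapping $F$ and integer $K\ge0$ there are a finite set $H_K\subset(0,\infty)$ and a finite set $R_K$ of complex pairs $(\nu,\zeta)$, $\nu\neq0$, with the following property. Let $T>0$, $\lfloor T/h\rfloor=K$, let $p$ be odd, and suppose that*

*(a) $e^{h\nu}\ne\zeta$ for all $(\nu,\zeta)\in R_K$;*

*(b) $h\notin H_K$ or $p\ge2nK$.*

*Let $x$ be a regular trajectory on an interval containing $[0,T]$ in its interior. Then for all small $\delta=h/N$ there is a discrete trajectory $x_\delta$ of order $p$ on $[0,T]$ such that, at the grid points,*

$$|x_\delta-x|\le C\delta\ \text{ on }[-h,T],\qquad|\Delta_px_\delta-x'|\le C\delta\ \text{ on }[0,T].$$

*The constant may depend on $x$. If $F$ has algebraic coefficients, all $\nu$ and $\zeta$ are algebraic.*

We call $h$ *resonant* for $K$ if $h\in H_K$ or (a) fails. These delays form a locally finite set.

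**Proof** We construct $x_\delta$ as a function of a real variable whose discrete slack is nonnegative at every point of an interval containing $[0,T]$. It is restricted to the grid only at the end.

*Step 1. Mollification.* Let $x$ be regular on $[-4\varepsilon,T+4\varepsilon]$, where $T+2\varepsilon<(K+1)h$. Let $g$ be its convolution with a smooth probability density that is positive exactly on $(-\varepsilon,\varepsilon)$. Then $g$ is a smooth trajectory on $[-3\varepsilon,T+3\varepsilon]$, and

$$w_i[g](t)=0\iff w_i[x]=0\text{ a.e. on }(t-\varepsilon,t+\varepsilon).\tag{4.1}$$

Hence all derivatives of $w_i[g]$ vanish at its zeros. Its positivity set is the trace of a union of intervals of length $2\varepsilon$, so its zero set has finitely many components.

Choose $a\in(-\varepsilon,0)$ and $b\in(T,T+\varepsilon)$ so that no endpoint of these components is congruent to $a$ or $b$ modulo $h$. Translate time so that $a=0$. Then $b=Kh+r$ with $0<r<h$. Take $\eta>0$ such that $3\eta<\varepsilon$, $6\eta<\min(r,h-r)$, and no such endpoint is within distance $3\eta$ of $h\mathbb Z\cup(r+h\mathbb Z)$.

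*Step 2. Two first-order systems.* Put $x_k(t)=x(t+kh)$, $v_k=x_k'$ and $\rho=1$. Consider

$$z^1=(\rho,x_{-1},x_0,v_0,\dots,x_K,v_K)\quad\text{on }[-3\eta,r+3\eta],$$

and let $z^2$ be the same vector without its last pair, on $[r-3\eta,h+3\eta]$. These functions are Lipschitz. They satisfy the structural equations $D\rho=0$, $Dx_k=v_k$, and their slacks are

$$d\rho+BDv_k-A_1v_k-A_0x_k-A_2x_{k-1},\qquad k\ge0.$$

All these expressions are rows of pencils that do not depend on $h$. The two vectors are linked by

$$z^2(t)=J_+z^1(t)\ \text{ near }r,\qquad z^2(t)=J_-z^1(t-h)\ \text{ near }h.\tag{4.2}$$

Here $J_+$ deletes the last pair, and $J_-$ deletes $x_{-1},v_0$ and renumbers the rest. Conversely, a pair satisfying (4.2) near the two points defines a single function on a neighborhood of $[-h,b]$.

We form four pencils, each consisting of the structural rows and some slack rows.

- $W_1$ contains the rows of $z^1$ that vanish for $g$ on all of $[0,r]$.
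- $W_2$ contains the rows of $z^2$ that vanish for $g$ on all of $[r,h]$.
- $W_a$ and $W_b$ contain the rows of $z^1$ that vanish for $g$ at $0$ and at $r$, respectively.

The rows of $W_1$ occur in both $W_a$ and $W_b$. Those of $W_2J_-$ occur in $W_a$, and those of $W_2J_+$ occur in $W_b$. By (4.1) and the choice of $\eta$, both $x$ and $g$ satisfy these equations on the corresponding sets enlarged by $3\eta$. The matrices from (F3) carry the subscript of their pencil.

*Step 3. The equalities.* Let $(z^1,z^2)$ come from $x$ or from $g$. Let $\ell_a$ be $\Lambda_az^1$ multiplied by a smooth cutoff that is supported in $(-3\eta,3\eta)$ and equals $1$ on $[-2\eta,2\eta]$. Define $\ell_b$ in the same way near $r$. By (2.1), the function $z^1-M_a(D)\ell_a-M_b(D)\ell_b$ coincides with

$$y_a(t)=Q_ae^{tL_a}c_a\ \text{ for }|t|\le2\eta,\qquad y_b(t)=Q_be^{tL_b}c_b\ \text{ for }|t-r|\le2\eta,$$

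for some vectors $c_a,c_b$.

Let $\chi_1,\chi_2$ be smooth functions passing from $1$ to $0$ inside $(2\eta,r-2\eta)$ and $(r+2\eta,h-2\eta)$, respectively. Write

$$[y,\tilde y]_j=M_j(D)\Lambda_j\big(\chi_jy+(1-\chi_j)\tilde y\big)+Q_j\Theta_jy .$$

Subtract the terms containing $\ell_a,\ell_b$ and apply (2.1) for $W_1$ and $W_2$. On $[-2\eta,r+2\eta]$ and $[r-2\eta,h+2\eta]$, respectively, we obtain

$$\begin{aligned}z^1&=M_a(D)\ell_a+M_b(D)\ell_b+M_1(D)\ell_1+[y_a,y_b]_1,\\ z^2&=J_-M_a(D)\ell_a(\cdot-h)+J_+M_b(D)\ell_b+M_2(D)\ell_2+[J_+y_b,\,J_-y_a(\cdot-h)]_2.\end{aligned}\tag{4.3}$$

The functions $\ell_1,\ell_2$ are supported in $[2\eta,r-2\eta]$ and $[r+2\eta,h-2\eta]$. Since the $\Theta_j$-part of a solution of $W_j(D)z=0$ is a single exponential on the whole interval, we also have

$$\Theta_1y_a=\Theta_1y_b,\qquad\Theta_2J_-y_a(\cdot-h)=\Theta_2J_+y_b.\tag{4.4}$$

Put $\mathbf c=(c_a,c_b)$, $L=\operatorname{diag}(L_a,L_b)$, $L'=\operatorname{diag}(L_1,L_2)$ and

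$$U_0\mathbf c=\big(\Theta_1Q_ac_a-\Theta_1Q_bc_b,\ \Theta_2J_-Q_ac_a\big),\qquad U_1\mathbf c=\big(0,\ \Theta_2J_+Q_bc_b\big).$$

By (2.2), $U_jL=L'U_j$, and (4.4) is equivalent to $U_0\mathbf c=U_1e^{hL}\mathbf c$. Only $1+2nK$ coordinates of $z^2$ are differentiated, so $\operatorname{rank}U_1\le1+2nK$.

For given $F$ and $K$ there are finitely many possible quadruples of pencils. We define $H_K$ and $R_K$ as the unions of the corresponding sets from Lemma 3.3. Under (a) and (b) the rank is unchanged for small $\delta$. Hence there is $\mathbf c^\delta=\mathbf c+O(\delta)$ with

$$U_0\mathbf c^\delta=U_1e^{hL^\delta}\mathbf c^\delta.\tag{4.5}$$

Let $q$ be the dimension of $z^1$. By (F2), choose $\omega$ so that $\mathcal M=\omega(S)(\gamma(S)\mathcal I)^q$ is an average with a nonnegative kernel. Define $z^1_\delta,z^2_\delta$ by (4.3) with the following replacements:

- $D$ is replaced by $\Delta_p$;
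- $L_a,L_b,\mathbf c$ are replaced by $L_a^\delta,L_b^\delta,\mathbf c^\delta$;
- each component $\ell$ of $\ell_a,\ell_b,\ell_1,\ell_2$, of chain length $k$, is replaced by $\ell^\delta=\omega(S)(\gamma(S)\mathcal I)^{q-k}\ell$.

Since $\Delta_p=\gamma(S)\mathcal ID$ and $\ell\in W^{k,\infty}$, we have

$$\Delta_p^j\ell^\delta=\ell^{(j)}+O(\delta)\quad(j<k),\qquad\Delta_p^k\ell^\delta=\mathcal M\ell^{(k)}.$$

The other terms of (4.3) are smooth. Therefore

$$z^j_\delta=z^j+O(\delta),\qquad\Delta_pz^j_\delta=\mathcal MDz^j+O(\delta),\qquad j=1,2.\tag{4.6}$$

By (F3) and (2.2), $W_j(\Delta_p)z^j_\delta=0$ identically. Equation (4.5) says that the new $y_a,y_b$ satisfy (4.4). By (2.2), each bracket in (4.3) thus equals its first argument near the left end and its second argument near the right end.

It follows that, for small $\delta$, the new pair satisfies (4.2) within distance $3\eta/2$ of $r$ and $h$. It also satisfies $W_a(\Delta_p)z^1_\delta=0$ on $|t|\le\eta$ and $W_b(\Delta_p)z^1_\delta=0$ on $|t-r|\le\eta$. Its coordinate $\rho$ is constant. Indeed, by the row $D\rho=0$, the $\rho$-rows of $M$ and $QL$ vanish for each of the four pencils.

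Denote the pairs obtained from $x$ and $g$ by $X_\delta$ and $G_\delta$.

*Step 4. The inequalities.* Apply Lemma 3.2 to the vectors $z^1,z^2$ of $g$ on $[0,r]$ and $[r,h]$, with the structural rows included. This gives a pair $e_\delta$ that vanishes near $0,r,h$ and satisfies the discrete structural equations. Its coordinate $\rho$ is zero, by the construction in that lemma.

Consider a slack row on one of the two intervals. Call a point *exact* for this row in either of two cases:

- the row vanishes for $g$ on the whole interval;
- the row vanishes for $g$ at that point, and the point is at distance less than $\eta$ from an end.

At exact points the discrete slacks of $X_\delta$ and $G_\delta$ are zero by Step 3, and that of $e_\delta$ is nonnegative.

The other points form a compact set. On it, the limit slack of $e_\delta$ is positive wherever the slack of $g$ is zero. Hence, for a small fixed $\varepsilon'>0$ and small $\delta$, the discrete slack of $G_\delta+\varepsilon'e_\delta$ is at least $c$ on this set. By (4.6) and the positivity of $\mathcal M$, the discrete slack of $X_\delta$ is at least $-C\delta$.

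Consequently, for a large fixed $C'$, the pair

$$X_\delta+C'\delta\,(G_\delta+\varepsilon'e_\delta)$$

has nonnegative discrete slack on both intervals. Its coordinate $\rho$ is a constant $1+O(\delta)$. We divide by this constant and join the components by (4.2). The resulting function $x_\delta$ has $w_\delta[x_\delta]\ge0$ on $[0,b]$, and the estimates follow from (4.6). □

**Corollary 4.2** *The conclusion of Theorem 4.1 holds in each of the following cases:*

*(i) there is no delay, that is, $A_2=0$, and $p$ is any odd number;*

*(ii) the coefficients of $F$ and the delay $h$ are algebraic, $p=1$, and $h$ avoids a finite set depending on $F$ and $K$;*

*(iii) the coefficients of $F$ and the delay $h$ are algebraic, and $p\ge2nK$ is odd.*

**Proof** In case (i), use an auxiliary nonresonant delay larger than $T$. The proof of Theorem 4.1 does not need $\delta$ to divide this delay. In cases (ii) and (iii), $h\nu$ is a nonzero algebraic number. By the Hermite–Lindemann theorem [2, Chapter 1], $e^{h\nu}$ is transcendental, so (a) holds. □

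## 5. Convergence of optimal values for the delay discrete approximation problem

In Theorems 5.1 and 5.2 we assume that the graph of $F$ is bounded, $\Omega$ is nonempty, closed and convex, and $f,\varphi_0$ are locally Lipschitz. The rows of $P$ are counted among the $m$ rows, and $p=1$.

**Theorem 5.1** *If $(\alpha_\delta,y_\delta)\to(\alpha,y)$, then $\liminf V_\delta(\alpha_\delta,y_\delta)\ge V(\alpha,y)$. Moreover, for each $h$ there is a countable set of horizons with the following property. If $T$ is outside this set and $h$ is nonresonant for $\lfloor T/h\rfloor$, then for every $(\alpha,y)$ there are $(\alpha_\delta,y_\delta)\to(\alpha,y)$ with*

$$V_\delta(\alpha_\delta,y_\delta)\to V(\alpha,y).$$

*In other words, $V_\delta$ epi-converges to $V$.*

**Proof** Feasible grid functions have uniformly bounded first and second differences. Along a subsequence, the interpolants of $x_\delta$ and $\Delta x_\delta$ converge uniformly and those of $\Delta^2x_\delta$ converge weakly. The linear inequalities, the terminal condition and the cost pass to the limit. This proves the first assertion. The same compactness shows that $V$ is attained when finite and that the convex set $\operatorname{dom}V$ is closed.

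For a rational $T_0>0$ and a set $O$ from a countable base of $C([-h,T_0];\mathbb R^n)$, consider the supremum of the horizons $T'\ge T_0$ of trajectories whose restrictions lie in $O$. Exclude these countably many numbers.

Let $T$ be any other horizon, and let $x$ be optimal for $(\alpha,y)$. If $T_0<T$ and $O$ contains the restriction of $x$, the corresponding supremum exceeds $T$. Since velocities are bounded, $x$ is a uniform limit on $[-h,T]$ of trajectories with horizons greater than $T$.

Shift each of these slightly to the left and mollify it. It becomes a regular trajectory on a neighborhood of $[0,T]$. Theorem 4.1 and a diagonal choice give discrete trajectories $x_\delta\to x$. Let $\alpha_\delta$ interpolate $x_\delta$ on $[-h,0]$, and put $y_\delta=y+x(T)-x_\delta(T_\delta)$. Then $x_\delta$ is feasible for these data, and its cost tends to $V(\alpha,y)$. If $V(\alpha,y)=+\infty$, the first assertion suffices. □

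At boundary points of $\operatorname{dom}V$ the data must in general be moved. For instance, $x_1'=x_2$, $x_2'=1$, $x(0)=0$, $x_1(1)\ge\frac12$ is feasible, while the scheme with $\delta=1/N$ gives $x_1(1)=(1-\delta)/2$. At all other points no perturbation is needed, apart from finitely many horizons.

**Theorem 5.2** *For every $h>0$ there are at most $n+m$ exceptional horizons such that the following holds for all other $T$. If $(\alpha,y)$ is an interior point of $\operatorname{dom}V$, then for small $\delta$*

$$|V_\delta(\alpha,y)-V(\alpha,y)|\le C\varepsilon_\delta,\qquad\varepsilon_\delta=\delta+\max_{|t-t'|\le\delta}|\alpha(t)-\alpha(t')|.$$

*If $(\alpha,y)\notin\operatorname{dom}V$, then $(PA_\delta)$ is infeasible for small $\delta$. Thus $V_\delta\to V$ outside the boundary of $\operatorname{dom}V$, which is closed and nowhere dense.*

**Proof** The assertion about infeasible data follows from the compactness argument above. It remains to consider horizons for which the initial functions of trajectories contain an open set.

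Let $\mathcal D_T$ be the convex set of initial states $(\alpha,x'(0))$ of trajectories on $[0,T]$, and let $\mathcal A_T$ be its affine hull. It has codimension at most $n$. Let $E_T$ be the set of rows whose slack vanishes a.e. for all these trajectories.

Both $\operatorname{codim}\mathcal A_T$ and $E_T$ are nondecreasing in $T$, the latter by translation invariance. Hence, apart from at most $n+m$ horizons, there is $T_1<T$ with

$$\mathcal A_{T_1}=\mathcal A_T,\qquad E_{T_1}=E_T.\tag{5.1}$$

We assume (5.1).

*Step 1. A trajectory with uniform slack.* The set $\mathcal D_T$ has an interior point relative to $\mathcal A_T$. Indeed, the directions of $\mathcal A_T$ with zero first component form a finite-dimensional space. So some $\xi_1\in\mathcal D_T$ can be moved slightly in all these directions within $\mathcal D_T$. Let $\xi_0\in\mathcal D_T$ lie over an interior initial function. By convexity and boundedness of the velocities, every small change of that function is realized by a change of $\xi_0$ of comparable size. The midpoint of $\xi_0$ and $\xi_1$ is then relatively interior.

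Taking a countable convex combination, choose a trajectory $g$ with relatively interior initial state such that the essential support $\Sigma_i$ of $w_i[g]$ contains that of $w_i[x]$ for every trajectory $x$ and every $i$. Write $g_\tau=(g(\tau+\cdot),g'(\tau))$.

For small $\tau>0$ we have $g_\tau\in\mathcal D_{T-\tau}\subset\mathcal A_T$ by (5.1). Therefore $2g_\tau-g_0\in\mathcal D_T$. Follow $g$ until time $\tau$, and then follow the half-sum of $g$ and a trajectory starting from $2g_\tau-g_0$. This gives a trajectory $\tilde g$ on $[0,T+\tau]$ with

$$w[\tilde g](t+\tau)\ge\tfrac12w[g](t),\qquad t\in[0,T].$$

Hence $\Sigma_i$ is stable under small shifts to the right within $[0,T]$. It is thus empty or an interval ending at $T$.

Put $E=\{i:0\notin\Sigma_i\}$. All trajectories have $w_E=0$ on a fixed interval $[0,t_0]$, where $0<t_0\le h$. The average of the shifts $\tilde g(\cdot+u)$, $0\le u\le\tau$, is a trajectory $\hat g$ on $[0,T]$ with

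$$w_i[\hat g]\ge c>0,\qquad i\notin E.\tag{5.2}$$

*Step 2. Solving the equalities.* Write $z=(\rho,x,v)$. Let $\mathcal G$ be the space of triples $(z,\dot z,\xi)$ satisfying

$$\dot\rho=0,\qquad\dot x=v,\qquad(d\rho+B\dot v-A_1v-A_0x-A_2\xi)_E=0 .$$

Following [18], put $\mathcal V_0=\mathbb R^{2n+1}$ and

$$\mathcal V_{k+1}=\{z:\ (z,\dot z,\xi)\in\mathcal G\text{ for some }\dot z\in\mathcal V_k,\ \xi\in\mathbb R^n\}.$$

These spaces decrease to a space $\mathcal V$ in at most $2n+1$ steps. By induction on $k$, an absolutely continuous solution of the equalities stays in $\mathcal V$. So does a discrete solution, except at its last $2n+1$ points.

The triples of $\mathcal G$ with $z,\dot z\in\mathcal V$ project onto all pairs $(z,\xi)\in\mathcal V\times\mathbb R^n$. Otherwise a nontrivial relation $\langle a,z\rangle+\langle b,\xi\rangle=0$ holds on them. Then $\langle b,\alpha\rangle$ is Lipschitz near $-h$ for an open set of continuous functions $\alpha$, so $b=0$. By the definition of $\mathcal V$ we get $a\perp\mathcal V$, a contradiction.

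Thus there is a linear map $\Phi:\mathcal V\times\mathbb R^n\to\mathcal V$ such that, for $z,\dot z\in\mathcal V$, the equalities take the form

$$\dot z=\Phi(z,\xi)+u,\qquad u\in\mathcal U:=\{u\in\mathcal V:(0,u,0)\in\mathcal G\}.\tag{5.3}$$

*Step 3. The equalities hold for both problems.* Put $W^0(s)=(Bs^2-A_1s-A_0)_E$. Let $\mathcal N$ be the set of polynomial rows $\lambda$ with $\lambda W^0=0$. For $\lambda\in\mathcal N$ and an open set of $\alpha$ we have, in the sense of distributions on $(0,t_0)$,

$$0=\lambda(D)w_E=\lambda(0)d_E-\lambda(D)(A_2)_E\,\alpha(\cdot-h).$$

Hence $\lambda(A_2)_E=0$ and $\lambda(0)d_E=0$. It follows that

$$\lambda(D)w_E[x]=0,\qquad\lambda(\Delta)w_{\delta,E}[x]=0\tag{5.4}$$

for all arcs and all grid functions, respectively, wherever these expressions are defined.

Conversely, let $w\ge0$ be smooth on $[0,T']$, $T'\le T$, and annihilated by all $\lambda(D)$, $\lambda\in\mathcal N$. By the Smith form, $w=W^0(D)e_0$ for a smooth $e_0$, which we extend continuously to $[-h,0]$. Solve

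$$\dot z=\Phi\big(z,(e_0+e_1)(t-h)\big),\qquad z=(0,e_1,e_1'),$$

with $z(0)=0$ and $e_1=0$ on $[-h,0]$. By (5.2), $\hat g+\varepsilon(e_0+e_1)$ is a trajectory on $[0,T']$ for small $\varepsilon>0$, and

$$w_E[\hat g+\varepsilon(e_0+e_1)]\ge\varepsilon w.\tag{5.5}$$

For $T'=T$, this shows that $w$ vanishes on $[0,t_0]$. In particular $w$ cannot be a nonzero exponential $W^0(s)\pi e^{st}$ with real $s$. By (F1) there are $\lambda^+,\lambda^-\in\mathcal N$ whose entries are all positive near $+\infty$ and near $-\infty$, respectively.

Fix a closed interval $I\subset(0,t_0)$ and a smooth $\chi$ passing from $0$ to $1$ in its interior. Test (5.4) for $\lambda^+$ against $\chi(t)(b-t)_+^\kappa$, where $\max I<b<T$. By Lemma 3.1 with time reversed, the weights multiplying the slacks to the right of $I$ are at least $c(b-t)_+^\kappa$. On $I$ they are bounded. In the continuous case we conclude that $w_E=0$ on $[0,T]$ for every trajectory. Hence $E=E_T$.

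For a feasible grid function, also test (5.4) for $\lambda^-$ against $(1-\chi(t))(t-a)_+^\kappa$. The two tests give

$$\sum_{a<t<b}\min(t-a,b-t)^\kappa\,|w_{\delta,E}(t)|\le C\sum_{t\in I}|w_{\delta,E}(t)|,\tag{5.6}$$

for $\delta\le a<\min I$ and $\max I<b\le T-C\delta$.

Suppose that the right side is nonzero for some feasible grid functions along a sequence $\delta\to0$. Regard $w_{\delta,E}$ as an atomic measure, normalized to have mass one on $I$. By (5.6), a subsequence converges locally weakly on $(0,T)$ to a nonzero nonnegative measure annihilated by $\mathcal N$. Mollification and translation give a nonzero smooth $w\ge0$ on $[0,T_1]$ annihilated by $\mathcal N$. By (5.5), this contradicts $E_{T_1}=E$.

So for small $\delta$ the right side of (5.6) is zero. Every feasible grid function therefore has $w_{\delta,E}=0$ on $[C\delta,T-C\delta]$.

*Step 4. The estimate.* Since $(\alpha,y)$ is interior, mixing with $\hat g$ gives $\varrho>0$ and $2n$ trajectories $x^j$ with initial function $\alpha$ such that

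$$w_i[x^j]\ge c\quad(i\notin E),\qquad x^j(T)+y+\varrho d_j\in\Omega.$$

Here the $d_j$ are the coordinate vectors and their negatives.

Suppose that an arc has initial function $\alpha$, has $w_E=0$, and violates the other rows and the terminal condition by $O(\varepsilon_\delta)$. Mix it with a convex combination of the $x^j$, giving the latter the weight $C'\varepsilon_\delta$. For large fixed $C'$ the inequalities are restored, and the combination can be chosen to cancel the terminal error. The cost changes by $O(\varepsilon_\delta)$. We call this operation *repair*.

Every trajectory with initial function $\alpha$ satisfies (5.3) with $\xi=x(t-h)$ and a bounded $u$. Define its discretization by

$$\Delta z_\delta=\Phi\big(z_\delta,x_\delta(t-h)\big)+\mathcal Iu,\qquad z_\delta(0)=z(0),$$

with the sampled initial function. Gronwall's inequality gives $z_\delta=z+O(\varepsilon_\delta)$. The rows in $E$ hold exactly, and the other slacks equal $\mathcal Iw+O(\varepsilon_\delta)$. The rows of $P$ that belong to $E$ vanish on $\mathcal V$, so they also hold at the last grid point.

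The discretizations of the $x^j$ retain uniform slack and have terminal errors $-\varrho d_j+o(1)$. They can therefore be used to repair the discretization of an optimal trajectory. This gives $V_\delta\le V+C\varepsilon_\delta$.

Conversely, let $x_\delta$ be feasible for $(PA_\delta)$, and put $z_\delta=(1,x_\delta,\Delta x_\delta)$. By Steps 2 and 3, it satisfies the discrete form of (5.3) on $[C\delta,T-C\delta]$ with a uniformly bounded $u_\delta\in\mathcal U$. Extend $u_\delta$ to $[0,T]$ as a step function, using its first and last values near the ends.

The space $\mathcal V$ projects onto all $(\rho,x)$, because $\alpha(0)$ can range over an open set. Hence it contains a point $(1,\alpha(0),v_0)$ within $O(\delta)$ of $z_\delta(0)$. Solve (5.3) from this point with initial function $\alpha$ and control $u_\delta$. By Gronwall's inequality the solution is within $O(\varepsilon_\delta)$ of $z_\delta$. It has $w_E=0$ and violates the other constraints by $O(\varepsilon_\delta)$. Repair gives $V\le V_\delta+C\varepsilon_\delta$. □

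If $\operatorname{dom}V$ has empty interior, Theorem 5.2 says nothing about feasible data, and one has to use Theorem 5.1. The first example shows that the nonresonance assumption there cannot be omitted.

**Example 5.3** *Let $n=2$, $h=1$ and $1<T\le2$. Minimize $x_1(T)$ subject to*

$$x_1''=0,\qquad x_2''=x_1',\qquad|x_1'|\le1,\qquad x_2(t-1)\ge x_2(t)-x_2'(t)+\tfrac12x_1'(t),$$

*with all coordinates of $x(t),x'(t),x(t-1)$ bounded by $20$ in absolute value, and with no terminal constraint. If the components of $\alpha$ are bounded by $1$ and have Lipschitz constant at most $1$, then for small $\delta$*

$$V=\alpha_1(0)-T,\qquad V_\delta=\alpha_1(0).$$

*Moreover, $V_\delta\ge\alpha_1(0)$ for every initial function, so epi-convergence fails.*

**Proof** For $|\sigma|\le1$, take $x_1'=\sigma$ and $x_2=q$ on $[0,T]$, where $q(t)=\alpha_2(0)+2t+\sigma t^2/2$. The right side of the delay constraint is $q(t-1)$. The constraint is an equality for $t\ge1$, and it holds for $t<1$ because $q\le\alpha_2$ on $[-1,0]$. The choice $\sigma=-1$ gives $V$.

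In the discrete problem $\Delta x_1=\sigma$ is constant, and $x_2$ is the restriction of a polynomial $q$ with $q''=\sigma$. Since $\Delta q=q'+\sigma\delta/2$, the delay constraint at $t=1$ becomes $\sigma\ge0$. The arc above with $\sigma=0$ remains feasible. □

The second example shows that the bound $p\ge2nK$ in Corollary 4.2 is exact for $K=1$.

**Example 5.4** *Let $h=1$, and consider the rational inclusion in $\mathbb R^n$ given by*

$$x_j''=x_{j+1}\ \ (j<n),\qquad x_n''=1,\qquad x_1(t-1)=\sum_{k=0}^{2n}\frac{(-1)^k}{k!}x_1^{(k)}(t),$$

*where each $x_1^{(k)}$ is written as the corresponding $x_j$, $x_j'$ or $1$. It has polynomial trajectories on the whole line. If $p<2n$ and $T>1$, it has no discrete trajectory of order $p$ on $[0,T]$ for small $\delta$.*

**Proof** By Taylor's formula, every polynomial $x_1$ with leading term $t^{2n}/(2n)!$ gives a trajectory. For a discrete trajectory, put $y=\gamma(S)^{2n}x_1$. Then $\Delta^{2n}y=1$, so on the grid points of $[0,T-C\delta]$ the function $y$ is a polynomial of degree $2n$.

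The delay equation gives $(e^{-D}-e^{-\Delta_p})y=0$ at the grid points of $[1,T-C\delta]$, and hence identically. On polynomials,

$$e^{-D}-e^{-\Delta_p}=\frac{\delta^p}{p+1}D^{p+1}+\text{terms of higher order in }D .$$

This operator does not annihilate $y$ when $p+1\le2n$. □

The last example shows that no order suffices for all transcendental delays.

**Example 5.5** *For $x''=-x$, $x(t)=x(t-2\pi)$ and $T>2\pi$, the trajectory $\sin t$ is not a limit of discrete trajectories of any fixed odd order.*

**Proof** The recurrence $\Delta_p^2x=-x$ has the characteristic polynomial $((u-1)\gamma(u))^2+\delta^2$. Since $\delta=2\pi/N$ is transcendental, no root of this polynomial is a root of unity. Hence $S^N-1$ is invertible on the solutions of the recurrence.

For small $\delta$, the delay equation makes the solution $(S^N-1)x$ vanish at $2p$ consecutive points, and therefore everywhere. Thus $x=0$ on the grid points of $[0,T]$. □

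Resonance is a necessary condition for the conclusion of Theorem 4.1 to fail. We do not claim that it fails at every resonant delay, or that the bound $p\ge2nK$ is exact for $K\ge2$.
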